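# Approximate Optimistic Policy Iteration Without Contraction: Error Bounds and Error Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider optimistic policy iteration with persistent errors $\epsilon$ in policy improvement and $\delta$ in policy evaluation. Bertsekas [Ber12] gave an error bound for this method in weighted sup-norm contraction models, and applied it to stochastic shortest path problems in which every policy is proper. We prove an error bound for abstract models that need not be contractive. They include all shortest path problems satisfying the classical conditions of Bertsekas and Tsitsiklis, which allow improper policies. The algorithm is unchanged and its initial function is arbitrary.

Normalize the costs per stage to be at least 1, let $h$ be the largest optimal cost, and let $\kappa$ be the asymptotic ratio of the longest to the shortest evaluation between iterations $k$ and $2k$. If $\kappa<\infty$ and $\epsilon+2\delta\le 1/\big(300h\ln(5\kappa)\big)$, the generated policies are eventually proper, and their asymptotic loss is at most $96h^2(\epsilon+2\delta)$. Both the loss bound and the error tolerance, including its logarithmic factor, are optimal up to absolute constants. For contraction models, we also remove the semilinearity assumption of [Ber12].

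## 1. INTRODUCTION

Optimistic, or modified, policy iteration (PI) alternates a policy improvement with finitely many value iterations for the new policy [PuS78]. In dynamic programming (DP) models where all policies define contractions in a common norm, old errors decay whichever policies are selected. In a stochastic shortest path (SSP) problem with improper policies, this protection is lost. An error can make a nonterminating policy look best, and evaluating that policy can preserve old errors while increasing the cost estimates.

Rothblum [Rot79] proved convergence of the exact method in Denardo's contraction model [Den67], and Canbolat and Rothblum [CaR13] allowed inexact improvement. For discounted Markovian decision problems (MDP), evaluation errors were analyzed by Thiery and Scherrer [ThS10]. Finite-time bounds appear in [SGG12], and were shown to be tight by Lesner and Scherrer [LeS13]. The work closest to ours is that of Bertsekas ([Ber12], Props. 6.3 and 7.4), who gives the bound

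$$\limsup_{k\to\infty}\|J_{\mu^k}-J^*\|\le\frac{\epsilon+2\alpha\delta}{(1-\alpha)^2}\tag{1.1}$$

for semilinear weighted sup-norm contractions of modulus $\alpha$, and for SSP problems with only proper policies. Semilinearity is also assumed in the later extension [LiX21].

Outside the contraction setting, the convergence results of [Ber17] and [PSY26a] concern the exact method and require $TJ_0\le J_0$. The corresponding condition is also imposed under long-run discounting in [PSY26b]. Yu and Bertsekas [YuB13] accommodate improper policies by changing the evaluation step. The SSP bound for nonoptimistic PI in [BeT96], Section 6.2, assumes that the generated policies are proper. Hansen [Han11], and Hansson and Wahlberg [HaW26], bound the loss of a single policy obtained from a function with small residual or small error. For undiscounted value iteration with errors, see [LiR06] and [Hey16].

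In this paper we extend the SSP error bound of [Ber12] to problems with improper policies (Props. 4.1 and 5.1). We assume neither a favorable initial function nor properness of the generated policies. To our knowledge, no such bound was previously available for optimistic PI. The errors must now lie below a threshold, and we determine its worst-case order (Prop. 5.2). Unlike Eq. (1.1), this threshold depends on the evaluation lengths. All constant lengths share one guaranteed tolerance, but alternating between lengths 1 and $M$ can reduce it by a factor of order $\ln M$.

Our proofs use the propagation of Bellman residuals from [Rot79] and [ThS10]. They also use the familiar principle that, with positive costs, a bound on cost is a bound on duration (see [Han11]). The new step is to control residuals and cost estimates together when neither is known to be bounded.

## 2. A NONCONTRACTIVE FRAMEWORK FOR DP

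We use the notation of [Ber12]. There is a set of states $X$, a nonempty control set $U(x)$ for each state, and a real-valued mapping $H(x,u,J)$. A policy $\mu$ selects a control $\mu(x)\in U(x)$ at each state, and

$$(T_\mu J)(x)=H\big(x,\mu(x),J\big),\qquad (TJ)(x)=\inf_{u\in U(x)}H(x,u,J).$$

Given a positive function $v$, let $B(X)$ be the space of functions with finite norm $\|J\|=\sup_x|J(x)|/v(x)$. Throughout, $T$ and all $T_\mu$ map $B(X)$ into itself. The monotone contraction model can be stated as follows ([Ber12], Prop. 2.3).

**Assumption 2.1: (Monotone Contraction)** There is an $\alpha\in(0,1)$ such that, for all $\mu$, $J,J'\in B(X)$, and $c\ge0$,

$$J'\le J+cv\quad\Rightarrow\quad T_\mu J'\le T_\mu J+\alpha cv.$$

Our main result uses the following assumption instead.

**Assumption 2.2: (Positive Cost)** For all $\mu$, $J,J'\in B(X)$, and $\theta,c\ge0$,

$$J'\le(1+\theta)J+cv\quad\Rightarrow\quad T_\mu J'\le(1+\theta)T_\mu J+(c-\theta)v.\tag{2.1}$$

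Moreover, $h=\sup_k\|T^k0\|$ is finite.

**Example 2.1 (Stochastic, Risk-Averse, and Minimax Problems)**

Let $H(x,u,J)=g(x,u)+R_{x,u}(J)$, where $g(x,u)\ge v(x)$. Suppose that $R_{x,u}$ is monotone and positively homogeneous, and that $R_{x,u}(J+cv)\le R_{x,u}(J)+cv(x)$ for $c\ge0$. The premise of Eq. (2.1) then gives

$$H(x,u,J')\le(1+\theta)H(x,u,J)-\theta g(x,u)+cv(x),$$

so Eq. (2.1) holds. With constant $v$, this covers expectations and coherent risk measures of the next state's cost, where termination has value zero. Equation (2.1) is preserved by suprema, so minimax problems are covered too. Costs of arbitrary sign are treated in Section 5.

### 2.1 Basic Results

Replacing $T_\mu$ by $J\mapsto T_\mu(vJ)/v$, we may take $v\equiv1$. We do so through Section 4, so a scalar $c$ added to a function stands for $cv$.

By taking infima, Eq. (2.1) holds for $T$ as well. Its case $\theta=0$ shows that $T$ and $T_\mu$ are monotone and nonexpansive. We call $\mu$ *proper* if the sequence $\{T_\mu^k0\}$ is bounded.

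**Proposition 2.1:** Let Assumption 2.2 hold, and let $c\ge0$.

(a) If $J\ge-c$, then $T_\mu J\ge TJ\ge1-c$ for all $\mu$.

(b) Let $W$ be a composition of $N\ge1$ mappings, each equal to $T$ or to some $T_\mu$. If $J\ge0$ and $J'\le J+c$, then $WJ'\le(1+c/N)WJ$.

(c) The mapping $T$ has a unique fixed point $J^*$, and $T^kJ\to J^*$ in norm for all $J\in B(X)$. We have $J^*\ge1$ and $\|J^*\|=h$. If $\mu$ is proper, then $T_\mu$ has a unique fixed point $J_\mu\ge J^*$, and $T_\mu^kJ\to J_\mu$ for all $J\in B(X)$.

(d) Define

$$w=1+\frac{J^*}{h},\qquad \rho=1-\frac1{2h}.$$

Then $1\le w\le2$, and $J\le J^*+cw$ implies $TJ\le J^*+\rho cw$.

**Proof:** (a) Equation (2.1) with $J=J'=0$, $\theta=1$, and $c=0$ gives $T0\ge1$. If $J\ge-c$, then $T0\le TJ+c$.

(b) Apply Eq. (2.1) $N$ times with $\theta=c/N$. The additive constant decreases from $c$ to 0.

(c) By (a), the sequence $T^k0$ is nondecreasing. For $J\ge0$, part (b) gives

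$$T^k0\le T^kJ\le T^k0+h\|J\|/k.$$

Taking $J=T^i0$ shows that $T^k0$ is a Cauchy sequence. Its limit $J^*$ is a fixed point, with $J^*\ge1$ and $\|J^*\|=h$. The same inequality gives convergence from every $J\ge0$. By (a), every orbit eventually becomes nonnegative, so convergence is global and the fixed point is unique. The argument also applies to $T_\mu$ when $\mu$ is proper, and $T_\mu^k0\ge T^k0$ gives $J_\mu\ge J^*$.

(d) Equation (2.1) with $\theta=c/h$ gives $TJ\le J^*+cw-c/h$. Now use $w\le2$. **Q.E.D.**

### 2.2 Approximate Optimistic Policy Iteration

A *schedule* is a sequence $\{m_k\}$ of positive integers. Starting from $J_0\in B(X)$, the algorithm produces any functions and policies such that

$$\|T_{\mu^k}J_k-TJ_k\|\le\epsilon,\qquad \|J_{k+1}-T_{\mu^k}^{m_k}J_k\|\le\delta,\qquad k=0,1,\ldots.\tag{2.2}$$

Up to indexing, this is algorithm (6.17) of [Ber12]. We write

$$\eta=\epsilon+2\delta,\qquad Y_k=T_{\mu^k}J_k,\qquad c_k=\big\|\max\{Y_k-J_k,0\}\big\|,$$

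and call $c_k$ the *residual*. Monotonicity and nonexpansiveness give

$$Y_{k+1}\le T_{\mu^k}J_{k+1}+\epsilon\le T_{\mu^k}^{m_k}Y_k+\epsilon+\delta.\tag{2.3}$$

They also give $T_{\mu^k}^{j+1}J_k\le T_{\mu^k}^jJ_k+c_k$ for all $j\ge0$. Hence

$$c_{k+1}\le c_k+\eta,\qquad J_{k+1}\le Y_k+(m_k-1)c_k+\delta.\tag{2.4}$$

## 3. ERROR BOUNDS UNDER CONTRACTION

We begin with the contractive case, whose proof is a model for Section 4. The semilinearity condition of [Ber12] (Assumption 6.1 there) requires the implication in Assumption 2.1 for negative $c$ as well. It fails in any SSP problem where some control terminates with certainty, since $H(x,u,J)$ is then independent of $J$.

The next proposition shows that the condition is unnecessary, and so justifies the use of Eq. (1.1) for these problems when all policies are proper. Here $J^*$ and $J_\mu\ge J^*$ are the fixed points of the contractions $T$ and $T_\mu$. The proof rearranges the residual recursion of [ThS10] and [Ber12].

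**Proposition 3.1: (Error Bound Without Semilinearity)** Let Assumption 2.1 hold. For every schedule, the algorithm (2.2) satisfies

$$\|J_{\mu^k}-J^*\|\le\alpha^k\ell_0+(1-\alpha^k)\frac{\epsilon+2\alpha\delta}{(1-\alpha)^2},$$

where $\ell_0=\|Y_0-J^*\|+\alpha c_0/(1-\alpha)$.

**Proof:** Suppose that $Y_k\le J^*+a$ and $Y_k\le J_k+r$, with $a,r\ge0$. Put $\ell=a+\alpha r/(1-\alpha)$ and $V_j=T_{\mu^k}^jJ_k$. Since $V_{j+1}\le V_j+\alpha^jr$, we have

$$V_j\le J^*+\ell-\frac{\alpha^jr}{1-\alpha},\qquad j\ge1.$$

Thus $\|J_{\mu^k}-J^*\|\le\ell$. Moreover,

$$Y_{k+1}\le TV_{m_k}+\epsilon+\alpha\delta\le V_{m_k+1}+\epsilon+\alpha\delta.$$

The two assumed inequalities therefore hold at iteration $k+1$ with

$$a'=\alpha\Big(\ell-\frac{\alpha^{m_k}r}{1-\alpha}\Big)+\epsilon+\alpha\delta,\qquad r'=\alpha^{m_k}r+\epsilon+(1+\alpha)\delta.$$

In $\ell'=a'+\alpha r'/(1-\alpha)$ the terms involving $m_k$ cancel, leaving

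$$\ell'=\alpha\ell+\frac{\epsilon+2\alpha\delta}{1-\alpha}.$$

The result follows by induction. **Q.E.D.**

When $\epsilon=\delta=0$, the proof gives $T^{m_0+\cdots+m_k}J_0\le J_{k+1}\le J^*+\alpha^k\ell_0$. This improves the rate $O(k\alpha^k)$ of [Ber12], Lemma 6.4, to $O(\alpha^k)$.

## 4. ERROR BOUNDS WITHOUT CONTRACTION

Define the *variation ratio* of a schedule to be

$$\limsup_{k\to\infty}\ \max_{k\le i,j\le2k}\frac{m_i}{m_j}.$$

It equals 1 for every constant schedule, is at most $M$ if $m_k\le M$ for all $k$, and equals $2^p$ if $m_k=\lceil(k+1)^p\rceil$ with $p\ge0$. The following is our main result.

**Proposition 4.1: (Error Bound Without Contraction)** Let Assumption 2.2 hold, and consider the algorithm (2.2) in either of two cases:

(a) The function $J_0\in B(X)$ is arbitrary, and the schedule has finite variation ratio $\kappa$.

(b) The schedule is arbitrary, $J_0\ge0$, and $TJ_0\le J_0+1/40$. In this case let $\kappa=1+\|J_0\|/h$.

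Assume that

$$\epsilon+2\delta\le\frac1{300\,h\ln(5\kappa)}.\tag{4.1}$$

Then $\mu^k$ is proper for all sufficiently large $k$ [for all $k$ in case (b)], and

$$\limsup_{k\to\infty}\|J_{\mu^k}-J^*\|\le96\,h^2(\epsilon+2\delta).\tag{4.2}$$

If $\epsilon=\delta=0$, we also have $\|J_k-J^*\|\to0$.

The proof rests on three lemmas. The first is an analog of the recursion in Prop. 3.1. It measures the residual with a weight that depends on the current iterate.

**Lemma 4.1:** Let Assumption 2.2 hold, with $\delta\le1/2$ and $J_k\ge0$. Let $a,r\ge0$ and $A>0$, and put $\ell=a+4Ar$ and $\beta=1-1/(2A)$. Suppose that $h+2\ell\le A$ and

$$Y_k\le J^*+aw,\qquad Y_k\le J_k+r(1+J_k/A).\tag{4.3}$$

Then $\mu^k$ is proper, $\|J_{\mu^k}-J^*\|\le2\ell$, and $1/2\le J_{k+1}\le J^*+2\ell+\delta$. Furthermore, Eq. (4.3) holds at iteration $k+1$ with the same $A$ and with

$$a'=\rho(\ell-4A\beta^{m_k}r)+\eta,\qquad r'=\beta^{m_k}r+\eta.$$

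**Proof:** Let $V_j=T_{\mu^k}^jJ_k$. We claim that, for all $j\ge1$,

$$V_j\le J^*+(\ell-4A\beta^jr)w,\qquad V_j\le V_{j-1}+\beta^{j-1}r(1+V_{j-1}/A).\tag{4.4}$$

For $j=1$, this follows from Eq. (4.3). If it holds for $j$, then $V_j\le h+2\ell\le A$. Apply Eq. (2.1) to the second inequality, with $c=\beta^{j-1}r$ and $\theta=c/A$. Using $1+V_j/A\le2$, we obtain

$$V_{j+1}\le V_j+\beta^{j-1}r\Big(1+\frac{V_j}A-\frac1A\Big)\le V_j+\beta^jr\Big(1+\frac{V_j}A\Big)\le V_j+2\beta^jr.$$

Since $w\ge1$ and $4A-2=4A\beta$, both parts of Eq. (4.4) follow for $j+1$.

We now have $0\le T_{\mu^k}^j0\le V_j\le J^*+2\ell$ for all $j\ge1$. This proves the assertions about $\mu^k$ and the upper bound on $J_{k+1}$. Proposition 2.1(a) gives $J_{k+1}\ge1-\delta\ge1/2$.

Next, $Y_{k+1}\le TV_{m_k}+\eta$, so Prop. 2.1(d) gives $Y_{k+1}\le J^*+a'w$. Finally, Eqs. (2.3) and (4.4), together with $V_{m_k}\le J_{k+1}+\delta$, give

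$$Y_{k+1}\le J_{k+1}+\beta^{m_k}r(1+J_{k+1}/A)+\eta+r\delta/A.$$

The condition $h+2\ell\le A$ implies $r\le1/8$. Hence $r\delta\le\eta/2\le\eta J_{k+1}$, which proves the assertion about $r'$. **Q.E.D.**

The second lemma shows that a long enough interval of small residuals suffices, whatever the schedule does afterward.

**Lemma 4.2:** Let Assumption 2.2 hold, with $160h\eta\le1$. Suppose that $J_{k_0}\ge0$ and that $c_k\le1/20$ for $k_0\le k\le k_0+\bar n$, where

$$\bar n=\big\lceil4h\ln(1+4\|J_{k_0}\|/h)\big\rceil.$$

Then $\mu^k$ is proper for all $k\ge k_0$, and Eq. (4.2) holds. If $\eta=0$, then $\|J_k-J^*\|\to0$.

**Proof:** We may take $k_0=0$. Set

$$A_k=2h+4\|J_0\|\Big(1-\frac1{4h}\Big)^k,\qquad \beta_k=1-\frac1{2A_k}.$$

Starting from $a_0=\|J_0\|$ and $r_0=c_0$, define $\ell_k=a_k+4A_kr_k$ and

$$a_{k+1}=\rho(\ell_k-4A_k\beta_k^{m_k}r_k)+\eta,\qquad r_{k+1}=\min\big\{c_{k+1},\ \beta_k^{m_k}r_k+\eta\big\}.$$

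We show by induction that $r_k\le1/20$ and that Lemma 4.1 applies at iteration $k$ with $(a_k,r_k,A_k)$.

For $k=0$, Eq. (4.3) follows from $Y_0\le J_0+c_0$ and $c_0\le1\le J^*$. Also,

$$h+2\ell_0=A_0/2+8A_0r_0\le A_0.$$

Assume the claim for $k$. Lemma 4.1 gives $J_{k+1}\ge0$ and Eq. (4.3) at iteration $k+1$. The second inequality there remains valid when $A_k$ is decreased to $A_{k+1}$, and it also holds with $c_{k+1}$ in place of $r$. Thus Eq. (4.3) holds with $(a_{k+1},r_{k+1},A_{k+1})$.

If $k<\bar n$, then $r_{k+1}\le c_{k+1}\le1/20$. If $k\ge\bar n$, then $A_k\le3h$, so

$$r_{k+1}\le\Big(1-\frac1{6h}\Big)\frac1{20}+\eta\le\frac1{20}.$$

Using $\beta_k^{m_k}r_k\ge r_{k+1}-\eta$ and $4A_k(1-\rho)\ge1$, we obtain

$$\begin{aligned}\ell_{k+1}&\le\rho\ell_k+\eta+4A_k\big((1-\rho)r_{k+1}+\rho\eta\big)\\&\le\rho\ell_k+A_k\Big(\frac{2r_{k+1}}h+4\eta\Big).\end{aligned}\tag{4.5}$$

The last term is at most $A_k/(8h)$. Therefore

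$$h+2\ell_{k+1}\le h+\rho(A_k-h)+\frac{A_k}{4h}=A_k-\frac{A_k-2h}{4h}=A_{k+1},$$

which completes the induction.

Since $A_k\to2h$ and $r_{k+1}\le\beta_kr_k+\eta$, we have $\limsup r_k\le4h\eta$. The sequence $\ell_k$ is bounded, so Eq. (4.5) yields

$$\limsup_{k\to\infty}\ell_k\le\frac{2h(8\eta+4\eta)}{1-\rho}=48h^2\eta.$$

Lemma 4.1 now gives Eq. (4.2). When $\eta=0$, the convergence of $J_k$ follows from Prop. 2.1(c) and

$$T^{m_0+\cdots+m_k}J_0\le J_{k+1}\le J^*+2\ell_k.$$

**Q.E.D.**

It remains to show that the residuals become small from any starting point. By Prop. 2.1(b), an earlier residual is reduced whenever the current iterate is small relative to the number of evaluation steps performed since. We show that avoiding all such iterations would force this number to grow exponentially. The variation ratio limits how long that growth can last, which is the source of the factor $\ln(5\kappa)$.

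**Lemma 4.3:** Under the assumptions of Prop. 4.1(a), including Eq. (4.1), we have $J_k\ge0$ and $c_k\le1/20$ for all sufficiently large $k$.

**Proof:** Write $\Lambda=\ln(5\kappa)$, so that $\Lambda>1.6$. By Prop. 2.1(a), $J_k\ge-c$ with $c\ge0$ implies $J_{k+1}\ge1-\delta-c$. Thus $J_k\ge0$ for all large $k$.

For large $k$ we have $m_k\le2\kappa m_{\lceil k/2\rceil}$, so $m_k$ grows at most polynomially. Equation (2.4) gives $c_k\le c_0+k\eta$ and $J_{k+1}\le J_k+m_kc_k+\delta$. Hence $\|J_k\|$ also grows at most polynomially.

For a large integer $K$, let $K'=\lceil K/2\rceil$ and define

$$C=\max\{1/20,c_{K'},\ldots,c_K\},\qquad m=\min_{K'\le i\le K}m_i,$$

$$n=\lceil50h\Lambda C\rceil,\qquad j=K-2n.$$

We will prove that $c_K\le0.8C$. Since $50h\Lambda C\ge4h\ge4$, we have

$$n\ge4h,\qquad n\ge2h\Lambda,\qquad 2n\le125h\Lambda C.\tag{4.6}$$

Also $C\le1+c_0+K\eta$, so Eq. (4.1) gives $2n\le5K/12+O(1)$. Thus $j-K'\ge K/12-O(1)$. For all sufficiently large $K$, it follows that $j\ge K'$,

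$$\rho^{j-K'}\|J_{K'}\|\le1/40,$$

and $J_i\ge0$ and $m_i\le5\kappa m/4$ for $K'\le i\le K$.

We first bound the iterates. For $K'\le i\le K$, Eq. (2.4) and $\eta\le C$ give $J_{i+1}\le TJ_i+m_iC$. By Prop. 2.1(d), for $d\ge0$,

$$J_i\le J^*+dw\quad\Rightarrow\quad J_{i+1}\le J^*+(\rho d+m_iC)w.\tag{4.7}$$

Iterating from $K'$ to $j$, we get

$$J_j\le J^*+\Big(\frac1{40}+\frac52h\kappa mC\Big)w\le J^*+3h\kappa mC\,w.$$

For $0\le t\le2n$, put

$$N_t=\sum_{i=0}^{t-1}m_{j+i},\qquad S_t=\sum_{i=0}^{t-1}\rho^{t-1-i}m_{j+i}.$$

If $t\ge n$, then $\rho^t\le e^{-n/(2h)}\le1/(5\kappa)$. Iterating Eq. (4.7) further gives

$$\|J_{j+t}\|\le h+6h\kappa mC\rho^t+2CS_t\le22hmC+2CS_t,\qquad n\le t\le2n.\tag{4.8}$$

We next find a $t$ for which $S_t/N_t$ is small. The numbers $u_t=N_t-S_t$ satisfy

$$u_{t+1}=u_t+\frac{S_t}{2h}\le N_t,\qquad u_n\ge m(n-2h)\ge\frac{mn}2,\qquad u_{2n}\le\frac52\kappa mn.$$

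Consequently,

$$\sum_{t=n}^{2n-1}\frac{S_t}{2hN_t}\le\sum_{t=n}^{2n-1}\Big(1-\frac{u_t}{u_{t+1}}\Big)\le\ln\frac{u_{2n}}{u_n}\le\Lambda.$$

Fix $t\in\{n,\ldots,2n-1\}$ with $S_t/N_t\le2h\Lambda/n$. Since $N_t\ge mt$, Eq. (4.8) gives

$$\frac{\|J_{j+t}\|+t\delta}{N_t}\le\frac{22hC+4h\Lambda C}{n}+\delta\le\frac{22}{80}+\frac4{50}+\delta\le0.36.\tag{4.9}$$

We now bound the residual at this iteration. Let

$$W=T_{\mu^{j+t-1}}^{m_{j+t-1}}\cdots T_{\mu^j}^{m_j},$$

a composition of $N_t$ mappings. Repeated use of Eqs. (2.2) and (2.3) gives

$$WJ_j\le J_{j+t}+t\delta,\qquad Y_{j+t}\le WY_j+t(\epsilon+\delta).$$

Since $J_j\ge0$ and $Y_j\le J_j+C$, Prop. 2.1(b) gives $WY_j\le(1+C/N_t)WJ_j$. With Eq. (4.9), these relations imply $c_{j+t}\le t\eta+0.36C$. By Eqs. (2.4), (4.1), and (4.6),

$$c_K\le2n\eta+0.36C\le\Big(\frac5{12}+0.36\Big)C\le0.8C.$$

In particular, $c_K$ does not attain the maximum defining $C$. Thus, for all large $K$,

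$$c_K\le0.8\max\{1/20,c_{\lceil K/2\rceil},\ldots,c_{K-1}\}.$$

It follows that $\{c_k\}$ is bounded. Its upper limit $\bar c$ satisfies $\bar c\le0.8\max\{1/20,\bar c\}$, so $\bar c<1/20$. **Q.E.D.**

**Proof of Prop. 4.1:** Equation (4.1) implies $160h\eta\le1$. In case (a), Lemma 4.3 allows us to apply Lemma 4.2 with a sufficiently large $k_0$.

In case (b), take $k_0=0$. Then $c_0\le1/40+\epsilon$ and $\bar n+1\le6h\ln(5\kappa)$. For $k\le\bar n$, Eq. (2.4) gives

$$c_k\le\frac1{40}+(\bar n+1)\eta\le\frac1{40}+\frac1{50}<\frac1{20}.$$

Lemma 4.2 again applies. **Q.E.D.**

## 5. STOCHASTIC SHORTEST PATH PROBLEMS

Consider states $1,\ldots,n$ and a cost-free absorbing destination 0, with

$$H(i,u,J)=g(i,u)+\sum_{j=1}^np_{ij}(u)J(j).$$

The costs may have either sign. A policy is proper in the SSP sense if it reaches the destination with probability 1 from every state. In this section, errors are measured in the unweighted norm $\|\cdot\|_\infty$, and $e$ denotes the vector of ones.

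**Assumption 5.1: (Classical SSP Conditions)** Each $U(i)$ is a compact metric space, on which $g(i,\cdot)$ is lower semicontinuous and each $p_{ij}(\cdot)$ is continuous. Some policy is proper, and each improper policy has cost $+\infty$ from some state.

Under this assumption, the optimal cost vector $J^*$ is the unique fixed point of $T$ in $\Re^n$, and $T^kJ\to J^*$ for every $J\in\Re^n$ ([BeT91], Prop. 2).

### 5.1 Error Bound with Improper Policies

**Proposition 5.1: (Error Bound for SSP Problems)** Let Assumption 5.1 hold. There exist $\underline J\in\Re^n$ and $s>0$ such that $T\underline J\ge\underline J+se$. For any such pair, let

$$h=\|J^*-\underline J\|_\infty/s.$$

Suppose that the schedule has finite variation ratio $\kappa$ and that

$$\epsilon+2\delta\le\frac{s}{300\,h\ln(5\kappa)}.$$

Then, from every $J_0\in\Re^n$, the policies $\mu^k$ generated by the algorithm (2.2) are proper for all sufficiently large $k$, and

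$$\limsup_{k\to\infty}\|J_{\mu^k}-J^*\|_\infty\le96h^2(\epsilon+2\delta).\tag{5.1}$$

If $\epsilon=\delta=0$, then $J_k\to J^*$.

**Proof:** Let $J=J^*-e$, and choose $N\ge1$ with $T^NJ\ge J+e/2$. The mapping $T$ is concave, being an infimum of affine mappings. Hence the average $\underline J=N^{-1}\sum_{j=0}^{N-1}T^jJ$ satisfies

$$T\underline J\ge\underline J+\frac{T^NJ-J}N\ge\underline J+\frac e{2N}.$$

This proves existence.

Given any such pair $(\underline J,s)$, define $\tilde T_\mu J=T_\mu(J+\underline J)-\underline J$. These are the mappings of an SSP problem with the same transition probabilities and with all costs at least $s$. By Example 2.1, they satisfy Eq. (2.1) with $v=se$. Also $\tilde T^k0=T^k\underline J-\underline J$ increases to $J^*-\underline J$. Thus Assumption 2.2 holds with the stated $h$.

Since the transformed costs are at least $s$, the sequence $\tilde T_\mu^k0$ is bounded exactly when $\mu$ is proper in the SSP sense. The functions $J_k-\underline J$ satisfy Eq. (2.2) for the transformed problem, with errors $\epsilon/s$ and $\delta/s$ in the norm weighted by $v$. The result follows from Prop. 4.1(a). **Q.E.D.**

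If all costs are at least $g_{\min}>0$, we may take $\underline J=0$ and $s=g_{\min}$. Then $h=\|J^*\|_\infty/g_{\min}$. Neither the number of states nor the termination times of suboptimal policies enter the bound.

The case of only proper policies is recovered with no restriction on the errors or the schedule. Let $\tau(i)$ be the maximal expected time to termination from $i$. The result of [BeT91], applied with all costs equal to $-1$, shows that $\tau$ is finite and that $1+\sum_jp_{ij}(u)\tau(j)\le\tau(i)$. We may therefore take $\underline J=J^*-s\tau$ for every $s>0$, which gives $h=\max_i\tau(i)$. For fixed $J_0$, $\epsilon$, and $\delta$, the transformed problem satisfies the conditions of Prop. 4.1(b) once $s$ is large enough. Hence Eq. (5.1) holds.

### 5.2 Tightness

The order $h^2$ in Eq. (4.2) is necessary for every constant schedule. For each such schedule, discount factor $\alpha$, and $\delta>0$, Lesner and Scherrer ([LeS13], Theorem 3, stationary case) construct a countable-state MDP with bounded nonnegative costs and $J^*=0$. It admits a run with $\epsilon=0$ whose loss tends to $2\alpha\delta/(1-\alpha)^2$. Add 1 to all costs and $1/(1-\alpha)$ to all iterates. Assumption 2.2 then holds with $h=1/(1-\alpha)$, and the limiting loss is $2\delta h(h-1)$.

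We now show that the order of the tolerance (4.1) is also optimal. One ingredient of the construction, a self-loop that advances along a chain of states, comes from the tightness examples in [BeT96] and [LeS13].

**Proposition 5.2: (Tightness of the Error Tolerance)** Let $q\ge2$ and $M\ge1$ be integers. There exist:

- a finite SSP problem with unit costs, at most two controls per state, and $q\le h=\|J^*\|_\infty\le5q$;
- a periodic schedule taking the values 1 and $M$; and
- a run of the algorithm (2.2) from $J_0=MJ^*$, with $\epsilon=0$ and $\delta\le3/\big(q\ln(M+1)\big)$,

such that $\mu^k$ is improper for infinitely many $k$.

**Proof:** Let

$$L=\Big\lceil\frac q3\ln(M+1)\Big\rceil,\qquad \delta=\frac1L.$$

The nonterminal states are $x_1,\ldots,x_L$, $y_1,\ldots,y_q$, and $z$. Write $x_0$ for the destination, where all cost functions vanish, and put $y_0=x_L$. Every transition from a nonterminal state costs 1, and the transitions are as follows.

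(a) At $x_i$, $i\ge1$, we may move to $x_{i-1}$ or to $z$.

(b) At $y_j$, $j\ge1$, we may move to $y_{j-1}$ or stay at $y_j$.

(c) From $z$, the next state is $z$, $y_q$, or $x_0$, with respective probabilities $1-1/q$, $1/(2q)$, and $1/(2q)$.

The expected time to leave $z$ is $q$, so $J^*(z)\ge q$. Consider the policy that moves from every $x_i$ to $z$ and never stays at any $y_j$. It is proper, with cost $3q+1$ at $z$ and maximal cost $4q+2$ at $y_q$. Thus $q\le h\le5q$.

Each period of the schedule consists of $L+1$ iterations of length 1, followed by $q$ iterations of length $M$. Improvement is exact, and ties at the states $y_j$ are resolved in favor of staying. Number the iterations from the start of the period. The only errors are that $\delta$ is subtracted in computing $J_i(x_i)$, for $i=1,\ldots,L$. Since $\delta\le1$, all iterates are nonnegative.

Suppose that a period starts with

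$$J_0(z)\ge q(M+1)/2,\tag{5.2}$$

as the first one does. We show that its last $q$ policies are improper and that Eq. (5.2) holds again at the start of the next period.

During the short iterations, $J_{i+1}(z)\ge1+(1-1/q)J_i(z)$. In particular, $J_i(z)\ge q$ for $i\le L+1$. Put $\sigma=(L-1)/q$, so that $M+1\ge e^{3\sigma}$. Using $1-1/q\ge1/2$ and $(1-1/q)^q\ge1/4$, we obtain, for $i\le L$,

$$J_i(z)\ge\frac q4\,4^{-\sigma}(M+1)\ge\frac q4\exp\big((3-\ln4)\sigma\big)\ge q\sigma=L-1.$$

The last inequality uses $\exp(t)\ge2.7t$ for $t\ge0$. Induction on $i=1,\ldots,L$ now gives

$$J_i(x_i)\le i(1-\delta),\qquad J_{i+1}(x_i)=1+\min\{J_i(x_{i-1}),J_i(z)\}=i.$$

Therefore

$$J_{L+1}(y_1)\le1+J_L(x_L)\le L=J_{L+1}(x_L),$$

so $\mu^{L+1}$ stays at $y_1$.

Suppose that, in a long iteration $k$, the policy stays at $y_j$ with $j<q$. If it moves at $y_{j+1}$, then

$$J_{k+1}(y_{j+1})=M+J_k(y_j)=J_{k+1}(y_j).$$

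If it stays at $y_{j+1}$, then $J_k(y_{j+1})\le J_k(y_j)$, and both values increase by $M$. In either case, $\mu^{k+1}$ stays at $y_{j+1}$. Hence $\mu^{L+j}$ stays at $y_j$, and is improper, for every $j=1,\ldots,q$.

Finally, let $V_0=J_{L+1}$, and let $V_t$ be the function obtained after $t$ evaluation steps of the long iterations, $t\le qM$. The set $\{y_j,\ldots,y_q\}$ is closed under $\mu^{L+j}$, so each step with that policy increases the minimum value over this set by at least 1. These sets are nested, so $V_t(y_q)\ge t$. Consequently,

$$V_{t+1}(z)\ge1+\Big(1-\frac1q\Big)V_t(z)+\frac t{2q}.$$

Since $V_0(z)\ge q$, induction gives $V_t(z)\ge(q+t)/2$. At $t=qM$, this is Eq. (5.2) for the next period. **Q.E.D.**

In this example, Eq. (2.1) gives $TJ_0\le J_0$. The run therefore falls under case (a) of Prop. 4.1 with $\kappa=M$, and under case (b) with $\kappa=M+1$. In both cases,

$$\epsilon+2\delta\le\frac{30}{h\ln(M+1)}\le\frac{100}{h\ln(5\kappa)}.$$

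Thus either case of Prop. 4.1 becomes false if the constant $1/300$ in Eq. (4.1) is replaced by 100. The parameters $q$ and $M$ are independent, so the joint dependence on $h$ and $\kappa$ is optimal.

For sufficiently large $M$, the error level of the example satisfies Eq. (4.1) with $\kappa=1$. Each of the schedules $m_k\equiv1$ and $m_k\equiv M$ then eventually generates only proper policies on this problem, while their periodic combination need not.

## 6. CONCLUSIONS

We have extended the error bound for approximate optimistic PI to noncontractive models, including SSP problems with improper policies and arbitrary initial functions. The asymptotic loss is of order $h^2(\epsilon+2\delta)$, provided the errors are below a threshold of order $1/\big(h\ln(5\kappa)\big)$. Both orders are optimal in the worst case. We have not optimized the numerical constants, and the lower bound does not determine the tolerance of each individual schedule.
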